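# When Are the Spherical Harmonic Truncations of a Stable Distribution Probability Measures?

Claude

*Autonomous unpublished manuscript*

## Abstract

Truncating the spherical harmonic series of the spectral measure of an $\alpha$-stable law on $\mathbb R^D$, where $0<\alpha<2$ and $D\ge2$, need not yield a probability law. We show that if every truncation does, then the spectral measure is doubling, and we find the sharp exponents for its concentration, for its vanishing, and for the slowest decay of the stable density. For $D\ge4$, the slowest decay is $|x|^{-\alpha-D/2}$. In every dimension, such a spectral measure can nevertheless be carried by a set of less than full Hausdorff dimension.

**Keywords:** *Stable Distribution; Spectral Measure; Spherical Harmonic; Nonnegative Partial Sums; Doubling Measure; Singular Measure.*

# Introduction

**Multivariate stable distributions** are parametrized by measures on a sphere, and two features of this parametrization are in tension:

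- **Linearity:** The log characteristic function depends linearly on the measure, so the measure can be recovered one spherical harmonic at a time.
- **Positivity:** Only nonnegative measures give probability laws, and a partial sum of spherical harmonics is often negative somewhere.

Fix $D\ge2$ and $\alpha\in(0,2)$. Let $\mathbb S=\mathbb S^{D-1}$, with uniform probability measure $\mathfrak L$. For a finite signed measure $\mu$ on $\mathbb S$, put

$$\Phi_\mu[\xi]=\int_{\mathbb S}\eta^{(\alpha)}(\langle\xi,s\rangle)\,d\mu[s],\qquad 
\eta^{(\alpha)}(r)=\begin{cases}-|r|^\alpha\left(1-\mathbf i\tan\frac{\pi\alpha}2\,\operatorname{sign}r\right)&\text{if }\alpha\ne1,\\ -|r|-\frac{2\mathbf i}\pi\, r\log|r|&\text{if }\alpha=1.\end{cases}$$

**Theorem 1** *The function $\exp\Phi_\mu$ is a characteristic function if and only if $\mu\ge0$. Up to translation, the laws so obtained are exactly the $\alpha$-stable laws.*

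**Proof:** For $\mu\ge0$, see [16, Thm. 14.10]. The Lévy measure $\Lambda_\mu$ is then a constant multiple of $r^{-1-\alpha}dr\,d\mu[s]$.

Conversely, $t\Phi_\mu[\xi]$ differs from $\Phi_\mu[t^{1/\alpha}\xi]$ by an imaginary linear function. So if $\exp\Phi_\mu$ is a characteristic function, it is infinitely divisible, with some Lévy measure $\Lambda\ge0$. Uniqueness of Lévy measures gives $\Lambda_{\mu^+}=\Lambda+\Lambda_{\mu^-}$, whence $\mu\ge0$. $\square$

Let $\Gamma\ge0$ be a nonzero **spectral measure**, and let $F$ be the density of the corresponding stable law, when it exists. Let $\gamma_n$ be the component of $\Gamma$ in the spherical harmonics of degree $n$, and call

$$\gamma^{[N]}=\sum_{n=0}^N\gamma_n$$

the $N$th **truncation** of $\Gamma$. Pivato and Seco [15] compute the $\gamma_n$ from $\Phi_\Gamma$ by deconvolution. They then approximate the stable law by the one with spectral measure $\gamma^{[N]}\mathfrak L$. By Theorem 1, that law exists only if $\gamma^{[N]}\ge0$.

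Call $\Gamma$ **admissible** if $\gamma^{[N]}\ge0$ for every $N$, and **eventually admissible** if this holds for all large $N$. For example, a strictly positive density with a uniformly convergent series is eventually admissible. We ask: *if all the approximants are probability laws, how irregular can $\Gamma$ be, and how slowly can $F$ decay?*

The answer involves the exponents

$$\kappa_2=0.30844\ldots,\qquad \kappa_3=0.64549\ldots,\qquad \kappa_D=\frac{D-2}2\quad(D\ge4).$$

The first two are the roots of

$$\int_0^{3\pi/2}t^{-\kappa_2}\cos t\,dt=0\qquad\text{and}\qquad\int_0^{j_{0,2}}t^{1-\kappa_3}J_0(t)\,dt=0,$$

where $j_{0,2}$ is the second positive zero of the Bessel function $J_0$. Write $\mathbb B(s,r)$ for a geodesic ball in $\mathbb S$, and fix $\mathbf e\in\mathbb S$. Say that $\Gamma$ is **flat** at $s$ if $\Gamma[\mathbb B(s,r)]=\mathcal O(r^A)$ for every $A$.

**Theorem 2** *Let $D\ge2$ and $\alpha\in(0,2)$.*

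1. *There is a constant $C$, depending only on $D$, such that every admissible $\Gamma$ satisfies*
$$\frac1C\left(\frac rR\right)^{D+1}\le\frac{\Gamma[\mathbb B(s,r)]}{\Gamma[\mathbb B(s,R)]}\le C\left(\frac rR\right)^{\kappa_D}\qquad(s\in\mathbb S,\ 0<r\le R\le\pi).$$

2. *If $\Gamma$ is eventually admissible, then it is nowhere flat, $\sup_s\Gamma[\mathbb B(s,r)]=\mathcal O(r^{\kappa_D})$, and $F(x)=\mathcal O(|x|^{-1-\alpha-\kappa_D})$.*

3. *These exponents are sharp. One symmetric admissible measure has $\Gamma[\mathbb B(\mathbf e,r)]\asymp r^{D+1}$ as $r\to0$. Another has $\Gamma[\mathbb B(\mathbf e,r)]\asymp r^{\kappa_D}$ as $r\to0$, and $F(t\mathbf e)\asymp t^{-1-\alpha-\kappa_D}$ as $t\to\infty$. If $D\ge4$, the latter also has $\inf_k\|\gamma_{2k}\|_1>0$.*

4. *There is a symmetric admissible measure carried by a set of Hausdorff dimension strictly less than $D-1$. Its truncations are strictly positive, and tend to zero $\mathfrak L$-almost everywhere.*

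**Proof:** Part (1) follows from Proposition 5 and Theorem 7. Parts (2) and (3) follow from Proposition 4, Theorem 8 and Corollary 9. Part (4) is Theorem 12. $\square$

This has three consequences for spherical harmonic approximation.

1. Smoothness does not make the approximants legitimate. A $\mathbf C^\infty$ spectral density supported in an orthant has infinitely many truncations that define no probability law. So does any spectral measure with an atom.
2. Admissibility limits anomalous tails without removing them. A stable density decays like $|x|^{-\alpha-1}$ in the direction of an atom, and it is $\mathcal O(|x|^{-\alpha-D})$ when the spectral density is bounded [19]. For $D\ge4$, the worst admissible rate is exactly $|x|^{-\alpha-D/2}$.
3. Positivity of every truncation does not imply that $\Gamma$ has a density.

**Organization of this Paper:** §1 reviews related results. §2 compares the truncations with the masses of balls, by means of the heat kernel. §3 obtains the exponent $\kappa_D$. §4 constructs the extremal measures and treats the tails of $F$. §5 constructs the singular example.

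## 1 Summary of Previous Work

The expansion of [15] was taken further by Chi [6], who derived series for stable densities, especially those with polynomial spectral densities. Watanabe [19] and Bogdan and Sztonyk [5] relate the decay of $F$ to the masses of small balls. Our passage from $\Gamma$ to $F$ in Corollary 9 is a standard argument of that kind. Wu [20] studies the loss of positivity by bandlimited reproducing operators on spheres. That work concerns operators, whereas we fix the operators and study the measures on which they stay positive.

For $D=2$, admissible measures correspond to trigonometric series with nonnegative partial sums, a subject going back to Steinhaus and Littlewood. Helson [10] proved that the coefficients of such a series tend to zero, that is, $\|\gamma_n\|_1\to0$. Katznelson [11] constructed a singular example. Belov [2, 3, 4] studied the coefficients of these series, and gave an example with nonnegative coefficients that converges to zero almost everywhere.

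The number $\kappa_2$ is the Littlewood–Salem–Izumi constant [21, §V.2]. We believe that the corresponding sharp growth bound on the circle is already in Belov's work, and we claim no novelty for that exponent. We know of no earlier version of Theorem 2 for $D\ge3$, and of no earlier example of dimension less than one on the circle. Part (3) shows that Helson's theorem does not extend to $D\ge4$.

There is also a large literature on particular positive sums and integrals. We use two of its results, due to Gasper [8] and Makai [13], to build extremal examples. The constant $1-\kappa_3$ appears there in the Askey–Szegő problem on Bessel integrals [1, 7]. Theorem 7 shows that these special cases govern all admissible measures.

The construction in §5 shares with Katznelson's the idea of repeated perturbation by polynomials with controlled partial sums. To lower the dimension, we perturb at every dyadic scale. The coefficients are chosen by the Gaussian volume argument of Gluskin [9].

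## 2 Zonal Means and the Heat Kernel

Put

$$d=D-1,\qquad\nu=\frac{D-2}2,\qquad\beta=d-\kappa_D.$$

Thus $\beta=\nu+1$ if $D\ge4$, and $\nu<\beta<\nu+1$ if $D=2,3$. Unless stated otherwise, the constants in $\lesssim$, $\asymp$ and $\mathcal O$ in the proofs depend only on $D$.

Let $\theta(s,\sigma)$ be geodesic distance. Let $\mathbb V_n$ be the space of spherical harmonics of degree $n$. It has dimension $d_n\asymp(n+1)^{d-1}$, and $-\Delta$ acts on it by $\lambda_n=n(n+D-2)$. Let $P_n$ be the Gegenbauer polynomial of index $\nu$ (Chebyshev if $D=2$), normalized by $P_n(1)=1$, and put $p_n(\theta)=P_n(\cos\theta)$.

The projection onto $\mathbb V_n$ has kernel $\mathcal Z_n(s,\sigma)=d_nP_n(\langle s,\sigma\rangle)$. The mean of $Y\in\mathbb V_n$ over $\partial\mathbb B(s,\theta)$ is $Y(s)p_n(\theta)$.

Let $\varphi(t)$ be the multiple of $t^{1/2-\nu}J_{\nu-1/2}(t)$ with $\varphi(0)=1$. It solves $\varphi''+2\nu\varphi'/t+\varphi=0$. It is $\cos t$ for $D=2$ and $J_0(t)$ for $D=3$.

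**Lemma 3** *For $n\ge0$ and $0<\theta\le\pi/2$,*

$$|p_n(\theta)-p_{n+1}(\theta)|\lesssim(n+1)\theta^2(1+n\theta)^{-\nu-1},\tag{1}$$

$$p_n(\theta)=\left(\frac\theta{\sin\theta}\right)^\nu\varphi\big((n+\nu)\theta\big)+\mathcal O\big(\theta^2(1+n\theta)^{-\nu-1}\big).\tag{2}$$

*If $1/n\le R\le1$, the mean of $|p_n(\theta(s,\cdot))|$ over $\mathbb B(s,R)$ is $\gtrsim(nR)^{-\nu}$.*

**Proof:** By [18, (4.5.4)], the difference $p_n-p_{n+1}$ equals $\frac{2n+d}{d}(1-\cos\theta)$ times the Jacobi polynomial $P_n^{(\nu+1/2,\,\nu-1/2)}(\cos\theta)$, normalized to equal $1$ at $\theta=0$. So (1) follows from [18, (7.32.5)]. Formula (2) is Hilb's formula [18, Thm. 8.21.12].

If $nR$ is large, the last assertion follows by integrating (2) over $R/2\le\theta\le R$, since $\varphi(t)=c\,t^{-\nu}\cos(t-\pi\nu/2)+\mathcal O(t^{-\nu-1})$. If $nR$ is bounded, it follows from $1-p_n(\theta)\lesssim n^2\theta^2$, a consequence of (1). $\square$

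Fix $s\in\mathbb S$, and define

$$f_n=\gamma^{[n]}(s),\qquad \ell(r)=\mathfrak L[\mathbb B(s,r)]\asymp\min(r,1)^d,\qquad m(r)=\frac{\Gamma[\mathbb B(s,r)]}{\ell(r)}.$$

Average $\gamma^{[N]}$ over $\partial\mathbb B(s,\theta)$ and sum by parts. For admissible $\Gamma$, this gives

$$\sum_{n<N}f_n\big(p_n(\theta)-p_{n+1}(\theta)\big)+f_N\,p_N(\theta)\ \ge\ 0.\tag{3}$$

The heat kernel $H_\tau=\sum_ne^{-\tau\lambda_n}\mathcal Z_n$ satisfies the Li–Yau bounds [12]: for all $r>0$,

$$\frac{e^{-\theta(s,\sigma)^2/(3r^2)}}{\ell(r)}\lesssim H_{r^2}(s,\sigma)\lesssim\frac{e^{-\theta(s,\sigma)^2/(5r^2)}}{\ell(r)}.\tag{4}$$

Let $\tilde f(y)=f_n$ for $\lambda_n\le y<\lambda_{n+1}$. For any $\Gamma$, summation by parts gives

$$(H_\tau*\Gamma)(s)=\sum_nf_n\big(e^{-\tau\lambda_n}-e^{-\tau\lambda_{n+1}}\big)=\tau\int_0^\infty\tilde f(y)e^{-\tau y}\,dy.\tag{5}$$

**Proposition 4** *If $\Gamma\ne0$ is flat at $s$, then $\gamma^{[N]}(s)<0$ for infinitely many $N$.*

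**Proof:** Otherwise $\tilde f\ge0$ on $[y_0,\infty)$ for some $y_0>0$. By (4), (5) and flatness, $L(\tau)=\int_0^\infty\tilde f(y)e^{-\tau y}dy$ vanishes faster than every power of $\tau$ as $\tau\to0$. Taking $k$th differences, we get

$$\int_0^\infty\tilde f(y)e^{-\tau y}\left(\frac{1-e^{-\tau y}}\tau\right)^kdy\longrightarrow0\qquad(\tau\to0).$$

Fatou's lemma gives $\int_{y_0}^\infty y^k\tilde f\,dy\le y_0^k\int_0^{y_0}|\tilde f|\,dy$ for every $k$. Hence $\tilde f=0$ beyond $y_0$, and $L$ is entire. Since $L$ vanishes to infinite order at $0$, it vanishes identically. This contradicts (4). $\square$

**Proposition 5** (Truncations and Balls)

*Let $\Gamma$ be admissible. Then $m(R)\lesssim(R/r)^2m(r)$ whenever $0<r\le R$. Moreover, for $0<r\le1$ and $N\ge0$,*

$$r^2\sum_{n\le1/r}(n+1)f_n\ \lesssim\ m(r)\ \lesssim\ r^2\sum_{n\ge0}(n+1)e^{-n^2r^2}f_n,\tag{6}$$

$$f_N\lesssim m\big(1/(N+1)\big).\tag{7}$$

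**Proof:** Put $h(r)=(H_{r^2}*\Gamma)(s)>0$. By (5), $h(r)/r^2$ is nonincreasing.

**Claim 1:** $h(r)\asymp m(r)$ for all $r>0$.

**Proof:** The lower bound in (4) gives $m\lesssim h$. Consequently, for $A\ge1$,

$$\Gamma[\mathbb B(s,Ar)]\lesssim \ell(Ar)h(Ar)\lesssim A^{d+2}\ell(r)h(r).$$

The upper bound in (4), applied on dyadic annuli outside $\mathbb B(s,Kr)$, now gives

$$h(r)\le C\,\frac{\Gamma[\mathbb B(s,Kr)]}{\ell(r)}+C\,h(r)\sum_{j\ge0}(2^{j+1}K)^{d+2}e^{-4^jK^2/5}.$$

Fix $K\ge1$ so large that the last term is at most $h(r)/2$. Then $h(Kr)\le K^2h(r)\lesssim m(Kr)$ for every $r>0$. $\square$ [Claim 1]

The first assertion follows from Claim 1 and the monotonicity of $h(r)/r^2$. Since $\lambda_{n+1}-\lambda_n=2n+d$, Claim 1 and (5) also give (6).

For (7), fix $t_0$ with $\varphi(t_0)<0$, and put $\theta=t_0/(N+\nu)$. If $N$ is large, (2) gives $p_N(\theta)\le\varphi(t_0)/2$. Then (3) and (1) give

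$$f_N\lesssim N^{-2}\sum_{n<N}(n+1)f_n,$$

and we apply (6). For the remaining $N$, we have $f_N\lesssim\Gamma[\mathbb S]\lesssim h(1/(N+1))$. $\square$

The first assertion of Proposition 5 is the lower bound in Theorem 2(1). In particular, admissible measures are **doubling**: $\Gamma[\mathbb B(s,2r)]\lesssim\Gamma[\mathbb B(s,r)]$.

## 3 The Sharp Concentration Exponent

We first bound the growth of $f_n$ by examining the truncations at distances much larger than $1/n$ from $s$.

**Lemma 6** *Let $\Gamma$ be admissible, $0<R\le1$ and $n\ge1/R$. Then $f_n\lesssim(nR)^{\nu+1}m(R)$.*

**Proof:** Apply (7) at each point of $\mathbb B(s,R)$. Fubini's theorem and doubling give

$$\frac1{\ell(R)}\int_{\mathbb B(s,R)}\gamma^{[n]}\,d\mathfrak L\lesssim\frac{\Gamma[\mathbb B(s,2R)]}{\ell(R)}\lesssim m(R)\qquad(n\ge1/R).\tag{8}$$

Let $L=\lceil c_0/R\rceil$, where $c_0\in(0,1)$ is a small constant. Fix an integer $a\ge1/R$, so that $L\le a$. Let $\omega$ be the maximum of $|f_n-f_a|$ over $a<n\le a+L$, attained at $n=b$. The mean of $\gamma^{[b]}-\gamma^{[a]}$ over $\partial\mathbb B(s,\theta)$ is

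$$g(\theta)=(f_b-f_a)\,p_b(\theta)+\sum_{a<n<b}(f_n-f_a)\big(p_n(\theta)-p_{n+1}(\theta)\big).$$

Take means of absolute values over $\mathbb B(s,R)$. By Lemma 3, the first term contributes at least $c\,\omega(aR)^{-\nu}$. By (1), $|p_n-p_{n+1}|\lesssim\theta(n\theta)^{-\nu}$, so each other term contributes at most $C\omega R(aR)^{-\nu}$. There are fewer than $c_0/R$ such terms. Thus, for small $c_0$, the mean of $|g|$ is $\gtrsim\omega(aR)^{-\nu}$.

On the other hand, $\gamma^{[a]}$ and $\gamma^{[b]}$ are nonnegative, so (8) bounds this mean by $Cm(R)$. Therefore $\omega\lesssim(aR)^\nu m(R)$.

At $a=\lceil1/R\rceil$, (7) gives $f_a\lesssim m(R)$. From there we reach $n$ in $\mathcal O(nR)$ steps of length at most $L$, and we add the increments. $\square$

For $D=2,3$, a stronger constraint arises at distance comparable to $1/n$. In these dimensions, let $t_*$ be the second positive zero of $\varphi$. The definition of $\kappa_D$ says that

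$$\int_0^{t_*}t^{\beta-1}\varphi(t)\,dt=0.\tag{9}$$

**Theorem 7** *If $\Gamma$ is admissible and $0<r\le R\le\pi$, then $m(r)\lesssim(R/r)^\beta m(R)$. In particular, $\|\gamma^{[N]}\|_\infty\lesssim(N+1)^\beta\,\Gamma[\mathbb S]$.*

**Proof:** The second assertion follows from the first and (7). For the first, doubling lets us assume $R\le1$. It suffices to prove

$$\sum_{n\le1/r}(n+1)f_n\lesssim r^{-2}(R/r)^\beta m(R)\qquad(0<r\le R).\tag{10}$$

Indeed, we can then split the right side of (6) into dyadic blocks, and apply (10) with $r,r/2,r/4,\ldots$.

**Case $D\ge4$:** Here $\beta=\nu+1$. Use (6) for the terms with $n<1/R$, and Lemma 6 for the rest.

**Case $D=2,3$:** Let $f(y)=f_n$ on $[n+\nu,n+\nu+1)$, and let $f=0$ on $[0,\nu)$.

**Claim 1:** For $0<\theta\le R$,

$$-\int_0^{t_*/\theta}f(y)\,\theta\varphi'(\theta y)\,dy\ \ge\ -C(R/\theta)^\nu m(R).$$

**Proof:** Let $N=\lfloor t_*/\theta-\nu\rfloor$ and $\varphi_n=\varphi((n+\nu)\theta)$. Since $\varphi(t_*)=0$, the left side equals

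$$\sum_{n<N}f_n(\varphi_n-\varphi_{n+1})+f_N\varphi_N.$$

By (2) and (3), this is at least $-C\theta^2\sum_{n\le N}f_n$. By (6) and Lemma 6,

$$\theta^2\sum_{n\le N}f_n\lesssim\Big((\theta/R)^2+\theta\,(R/\theta)^{\nu+1}\Big)m(R)\lesssim(R/\theta)^\nu m(R).$$

This proves the claim. $\square$ [Claim 1]

Now define

$$G(T)=-\int_0^{\min(T,t_*)}t^\beta\varphi'(t)\,dt.$$

Integration by parts and (9) show that $G=0$ on $[t_*,\infty)$. The function $-\varphi'$ is $\sin t$ or $J_1(t)$. It changes sign exactly once on $(0,t_*)$, from positive to negative, at a point larger than $3$. Hence

$$0\le G(T)\lesssim T^{\beta+2}\quad(T>0),\qquad G(T)\gtrsim T^{\beta+2}\quad(0<T\le3).$$

Multiply Claim 1 by $\theta^{\beta-1}$ and integrate over $r\le\theta\le R$. Since $\beta>\nu$, Fubini's theorem gives

$$\int_0^\infty f(y)\,y^{-\beta-1}G(ry)\,dy\le\int_0^\infty f(y)\,y^{-\beta-1}G(Ry)\,dy+CR^\beta m(R).$$

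Since $f\ge0$, the left side is

$$\gtrsim r^{\beta+2}\int_0^{3/r}yf(y)\,dy\gtrsim r^{\beta+2}\sum_{n\le1/r}(n+1)f_n.$$

By (6), the integral on the right is

$$\lesssim R^{\beta+2}\sum_{n\le t_*/R}(n+1)f_n\lesssim R^\beta m(R/t_*)\lesssim R^\beta m(R).$$

This proves (10). $\square$

As $d-\beta=\kappa_D$, Theorem 7 is the upper bound in Theorem 2(1).

## 4 Extremal Measures and Tail Decay

We use two published inequalities.

- **Gasper [8]:** If $b\ge-1/2$ and $a+b\ge0$, then the Jacobi polynomials satisfy
$$\sum_{k=0}^K\frac{P_k^{(a,b)}(x)}{P_k^{(b,a)}(1)}\ge0\qquad(K\ge0,\ -1\le x\le1).\tag{11}$$
- **Littlewood–Salem–Izumi for $D=2$; Makai [13] for $D=3$:** With $\beta$ as in (9),
$$\int_0^Xt^{\beta-1}\varphi(t)\,dt\ge0\qquad(X>0).\tag{12}$$

See [7, Thm. B and §5] for both cases of (12), for the uniqueness of the root of (9), and for its numerical values.

**Theorem 8** *For each $D\ge2$, there are symmetric admissible measures with $\Gamma[\mathbb B(\mathbf e,r)]\asymp r^{D+1}$ and with $\Gamma[\mathbb B(\mathbf e,r)]\asymp r^{\kappa_D}$, for $0<r\le1$. If $D\ge4$, the second can be chosen with $\inf_k\|\gamma_{2k}\|_1>0$.*

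**Proof:** Write $\theta=\theta(\mathbf e,\cdot)$. For the first measure, take the density $\sin^2\theta$. Each of its truncations is either a positive constant or the density itself.

For the second, it suffices to find $c_k\asymp(k+1)^{\beta-1}$ such that

$$\sum_{k=0}^Kc_k\,p_{2k}(\theta)\ge0\qquad\text{for all $K$ and $\theta$.}\tag{13}$$

These sums all have mass $c_0$, and each harmonic component is eventually constant. They therefore converge weakly to a symmetric measure whose truncations they are. At $s=\mathbf e$ we have $f_n\asymp(n+1)^\beta$, so (6) gives $m(r)\asymp r^{-\beta}$, as required.

**Case $D\ge4$:** Apply (11) with $a=\nu-\frac12$, $b=-\frac12$ and $x=\cos2\theta$. By the quadratic transformation [18, (4.1.5)], this is (13) with

$$c_k=\frac{(\nu+\frac12)_k}{(\frac12)_k}\asymp(k+1)^\nu,$$

where $(x)_k$ is the rising factorial. Lemma 3, with $R=1$, gives $\|\gamma_{2k}\|_1\gtrsim1$.

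**Case $D=2,3$:** Let $c_k=(2k+\nu)^{\beta-1}$ for $k\ge1$. We show that $\sum_{k=1}^Kc_kp_{2k}$ is bounded below, uniformly in $K$. A large $c_0$ then gives (13). By symmetry and continuity, we may assume $0<\theta\le\pi/2$.

Put $W(y)=y^{\beta-1}\varphi(\theta y)$. Since $\beta<\nu+1$, the series $\sum_kk^{\beta-\nu-2}$ converges. Hence (2) gives

$$\sum_{k=1}^Kc_k\,p_{2k}(\theta)=\left(\frac\theta{\sin\theta}\right)^\nu\sum_{k=1}^KW(2k+\nu)+\mathcal O(1).$$

The differential equation for $\varphi$, and the bound $|\varphi'(t)|\lesssim t^{-\nu}$, show that for $y\ge1$,

$$W''+\theta^2W=(\beta-1)(\beta-2)y^{\beta-3}\varphi(\theta y)+2(\beta-1-\nu)y^{\beta-2}\theta\varphi'(\theta y)=\mathcal O(y^{\beta-\nu-2}).$$

By variation of constants, for $y\ge2$ and $|x|\le1$,

$$W(y+x)=W(y)\cos\theta x+W'(y)\frac{\sin\theta x}\theta+\mathcal O(y^{\beta-\nu-2}).$$

Integrate over $x\in[-1,1]$, and sum over $y=2k+\nu$. This yields

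$$\sum_{k=1}^KW(2k+\nu)=\frac\theta{2\sin\theta}\int_0^{2K+1+\nu}W(y)\,dy+\mathcal O(1).$$

The integral is nonnegative by (12). $\square$

**Example:** (The extremal measure on $\mathbb S^3$)

For $D=4$, the construction reduces to Fejér's identity:

$$\gamma^{[2K]}=\sum_{k=0}^K\frac{\sin(2k+1)\theta}{\sin\theta}=\frac{\sin^2(K+1)\theta}{\sin^2\theta}.$$

The limit has no atoms, by Theorem 7, so it is the measure with density $1/(2\sin^2\theta)$. Every truncation defines a stable law, yet the series diverges at every point.

**Corollary 9** (Application to Stable Densities)

*If $\Gamma$ is eventually admissible, then $\Gamma[\mathbb B(s,r)]\lesssim r^{\kappa_D}$ and*

$$F(x)\lesssim(1+|x|)^{-1-\alpha-\kappa_D}.$$

*If $\Gamma$ is admissible, then for all large $|x|$,*

$$F(x)\gtrsim|x|^{-1-\alpha}\,\Gamma\big[\mathbb B(x/|x|,1/|x|)\big].$$

*Here, and in the proof, constants may also depend on $\alpha$ and $\Gamma$.*

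**Proof:** For a large constant $C$, the measure $\Gamma+C\mathfrak L$ is admissible. Theorem 7 then gives the bound on balls.

By Proposition 4, $\Gamma$ has full support, so $\operatorname{Re}\Phi_\Gamma[\xi]\le-c|\xi|^\alpha$. Let $\Lambda$ be the restriction of the Lévy measure to $\{|y|>1\}$, and let $M$ be its mass. Remove these jumps from the stable law. The remaining log characteristic function is smooth, has derivatives of polynomial growth, and has real part at most $2M-c|\xi|^\alpha$. The remaining law thus has a Schwartz density $q$, and

$$F=e^{-M}\sum_{k\ge0}\frac{q*\Lambda^{*k}}{k!}.\tag{14}$$

Put $a=1+\alpha+\kappa_D$, and let $U(x)$ be the Euclidean unit ball about $x$. The bound on $\Gamma$ gives $\Lambda[U(x)]\lesssim(1+|x|)^{-a}$.

Suppose $k\ge1$, $|x|\ge4k$ and $y_1+\dots+y_k\in U(x)$. Some $y_i$ has $|y_i|\ge3|x|/(4k)$. Given the other summands, this $y_i$ lies in a unit ball whose centre has norm at least $|x|/(2k)$. Hence

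$$\Lambda^{*k}[U(x)]\lesssim k^{a+1}M^k(1+|x|)^{-a}.$$

This bound is trivial for $|x|<4k$. Summing in (14), and using the rapid decay of $q$, gives the upper bound for $F$.

Finally, $q$ is bounded below on some ball, with centre $y_0$ and radius $r_0$. Put $y=x-y_0$. For large $|x|$, the term $k=1$ of (14) gives

$$F(x)\gtrsim|y|^{-1-\alpha}\,\Gamma\big[\mathbb B(y/|y|,\,r_0/(2|y|))\big].$$

The directions of $x$ and $y$ differ by $\mathcal O(1/|x|)$, so doubling completes the proof. $\square$

## 5 A Singular Admissible Measure

We build $\Gamma$ by perturbing a positive polynomial $u$ once in each dyadic range of degrees. Each perturbation must be comparable to $u$ on a substantial set, while all its truncations remain dominated by $u$. We first need a localization estimate of a familiar type (compare [14]).

**Lemma 10** *Let $N\ge4D$ and $1\le M\le N$. Let $b$ be a smooth function supported in a subinterval of $[N/2,N]$ of length at most $2M$, with $|b^{(l)}|\lesssim M^{-l}$ for $0\le l\le2D$. Then the kernel $K_b=N^{-d}\sum_nb(n)\mathcal Z_n$ satisfies*

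$$|K_b(x,y)|+\frac1N|\nabla_xK_b(x,y)|\lesssim\frac MN\big(1+M\theta(x,y)\big)^{-2D}.$$

**Proof:** Put $t=\langle x,y\rangle$. The three-term recurrence for $P_n$ gives $(1-t)K_b=K_{\mathcal Tb}$, where

$$\mathcal Tb(n)=-\frac{b(n+1)-2b(n)+b(n-1)}2-\frac{\nu\,\big(b(n+1)-b(n-1)\big)}{2(n+\nu)}.$$

Regard $n$ as a real variable. Each application of $\mathcal T$ widens the support by at most one on each side, so $n\ge N/4$ throughout the first $D$ applications. Each application uses two derivatives and gains a factor $M^{-2}$. Thus $|\mathcal T^Db|\lesssim M^{-2D}$, and $\mathcal T^Db$ is nonzero at $\mathcal O(M)$ integers.

Since $|\mathcal Z_n|\lesssim N^{d-1}$ at these integers,

$$\big(1+M^2(1-t)\big)^D|K_b|\lesssim M/N.$$

This bounds $K_b$. The product $(1+M^2(1-t))^DK_b$ is a polynomial in $x$ of degree at most $2N$, so its gradient is $\mathcal O(M)$ by Bernstein's inequality. The logarithmic gradient of the weight is $\mathcal O(M)$. The bound on $\nabla_xK_b$ follows. $\square$

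Call a function $u:\mathbb S\to(0,\infty)$ **$N$-slow** if

$$u(x)\le\big(1+N\theta(x,y)\big)^{1/8}u(y)\qquad(x,y\in\mathbb S).$$

**Proposition 11** (Perturbations with Small Truncations)

*There are constants $C_1,c_1>0$, depending only on $D$, with the following property. If $N=2^k\ge4D$ and $u$ is $N$-slow, then some real $v\in\bigoplus_{N/2<n\le N}\mathbb V_n$ satisfies:*

1. *$|v^{[n]}|\le C_1u$ for every truncation $v^{[n]}$ of $v$;*
2. *$|\nabla v|\le C_1Nu$;*
3. *$\int v^2u^{-3/2}\,d\mathfrak L\ge c_1\int u^{1/2}\,d\mathfrak L$.*

**Proof:** Fix a smooth $\chi\ge0$, supported in $[\frac58,\frac78]$ and equal to $1$ on $[\frac{11}{16},\frac{13}{16}]$. Put $\psi=K_{\chi(\cdot/N)}$, so that $\psi(x,x)\gtrsim1$.

Let $\{x_j\}$ be a maximal $(L/N)$-separated subset of $\mathbb S$. The constant $L\ge1$ will be chosen in Part 3, and until then all constants are independent of it. For $t\ge1$, a ball of radius $t/N$ contains $\mathcal O(t^d)$ of the points $x_j$. We take

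$$v(x)=\sum_ja_j\,u(x_j)\,\psi(x,x_j),$$

for coefficients $a_j$ to be chosen.

First we decompose the sharp cutoff at degree $n$, where $0\le n\le N$. Fix a smooth $\omega$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $0\le i\le k$, put

$$M_i=2^{-i}N,\qquad n_i=M_i\lfloor n/M_i\rfloor,\qquad\omega_i(y)=\omega\big((y-n_i)/M_i\big).$$

Let $\omega_{-1}=0$ and $b_i=\chi(\cdot/N)(\omega_i-\omega_{i-1})$. On the integers, $\omega_k$ is the indicator of $(-\infty,n]$. Therefore

$$v^{[n]}=\sum_{i=0}^kv_{K_{b_i}},\qquad\text{where}\quad v_K(x)=\sum_ja_j\,u(x_j)K(x,x_j).\tag{15}$$

Each $b_i$ satisfies the hypotheses of Lemma 10 with $M=M_i$, and is determined by $n_i$. So, as $n$ varies, $K_{b_i}$ ranges over a set $\mathcal K_i$ of at most $2^i+1$ kernels.

**Claim 1:** If $K\in\mathcal K_i$ and $z\in\mathbb S$, then $\sum_jK(z,x_j)^2\lesssim2^{-i}$.

**Proof:** Take a smooth $\tilde\chi$ supported in $[\frac12,1]$ and equal to $1$ on the support of $\chi$. Put $\tilde\psi=K_{\tilde\chi(\cdot/N)}$. Then

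$$K(z,x_j)=N^d\int\tilde\psi(x_j,y)K(z,y)\,d\mathfrak L[y].$$

By Lemma 10, both $N^d\int|\tilde\psi(x_j,y)|\,d\mathfrak L[y]$ and $\sum_j|\tilde\psi(x_j,y)|$ are $\mathcal O(1)$. The Cauchy–Schwarz inequality gives

$$\sum_jK(z,x_j)^2\lesssim N^d\int K(z,y)^2\,d\mathfrak L[y]=N^{-d}\sum_lb_i(l)^2d_l\lesssim2^{-i}.$$

This proves the claim. $\square$ [Claim 1]

Let $Y_i$ be a maximal $(4^{-id}/N)$-separated subset of $\mathbb S$. For $z\in Y_i$, put $J_i(z)=\{j:\theta(z,x_j)\le4^i/N\}$. Partition the indices into **classes** $\{j:2^h\le u(x_j)<2^{h+1}\}$, where $h\in\mathbb Z$.

**Claim 2:** There are a constant $T$ and coefficients $|a_j|\le T$ such that each class $I$ satisfies $\sum_{j\in I}a_j^2\ge|I|/16$, and

$$\Big|\sum_{j\in I\cap J_i(z)}a_j\,u(x_j)K(z,x_j)\Big|\lesssim(i+1)2^{-i/4}u(z)\qquad(0\le i\le k,\ K\in\mathcal K_i,\ z\in Y_i).\tag{16}$$

**Proof:** Treat each nonempty class separately. The sum in (16) has the form $\langle a,w\rangle$ with $a,w\in\mathbb R^I$. By slowness, $u(x_j)\lesssim2^{i/4}u(z)$ for $j\in J_i(z)$. So Claim 1 gives $\|w\|_2\lesssim2^{-i/4}u(z)$.

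Each $j$ belongs to $J_i(z)$ for $\mathcal O(4^{i(d+1)d})$ points $z\in Y_i$. Hence at most $B^{i+1}|I|$ nonzero vectors $w$ occur at level $i$, for some constant $B$.

Let $Q\subset\mathbb R^I$ be the set of $a$ with $|a_j|\le T$ for all $j$, and with $|\langle a,w\rangle|\le T(i+1)\|w\|_2$ for every $i$ and every $w$ at level $i$. Šidák's lemma [17] states that the standard Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. So $Q$ has Gaussian measure at least

$$\Big[\big(1-e^{-T^2/2}\big)\prod_{i\ge0}\big(1-e^{-T^2(i+1)^2/2}\big)^{B^{i+1}}\Big]^{|I|}.$$

This exceeds $2^{-|I|}$ when $T$ is a large enough constant.

The Euclidean ball of radius $\sqrt{|I|}/4$ about the origin has volume at most $(2\pi e/16)^{|I|/2}$. Its Gaussian measure is thus at most $(\sqrt e/4)^{|I|}<2^{-|I|}$. Choose $a\in Q$ outside this ball. $\square$ [Claim 2]

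**Proof of Part 1:** Let $K\in\mathcal K_i$ and $x\in\mathbb S$. Choose $z\in Y_i$ within $4^{-id}/N$ of $x$, so that $u(z)\asymp u(x)$. By slowness, $J_i(z)$ meets $\mathcal O(i+1)$ classes. Thus (16) gives

$$\Big|\sum_{j\in J_i(z)}a_j\,u(x_j)K(z,x_j)\Big|\lesssim(i+1)^22^{-i/4}u(x).$$

By Lemma 10, replacing $K(z,x_j)$ with $K(x,x_j)$ changes this sum by

$$\lesssim4^{id}\cdot2^{i/4}u(x)\cdot2^{-i}N\cdot4^{-id}N^{-1}=2^{-3i/4}u(x).$$

If $j\notin J_i(z)$, then $1+N\theta(x,x_j)\ge4^i$. By Lemma 10 and slowness, these indices contribute

$$\lesssim u(x)\,2^{-i}\sum_{t\ge4^i,\ t\text{ dyadic}}t^{d+1/8}(2^{-i}t)^{-2D}\lesssim2^{-i}u(x)$$

to $v_K(x)$. Hence $|v_K|\lesssim(i+1)^22^{-i/4}u$. Now sum over $i$ in (15).

**Proof of Part 2:** Lemma 10 and slowness give

$$|\nabla v(x)|\lesssim Nu(x)\sum_j\big(1+N\theta(x,x_j)\big)^{1/8-2D}\lesssim Nu(x).$$

**Proof of Part 3:** Call $j$ **good** if $|a_j|\ge1/6$. By Claim 2, a proportion at least $1/(30T^2)$ of each class is good.

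In the sum defining $v(x_j)$, the terms other than the $j$th contribute $\mathcal O(u(x_j)/L)$. Fix $L$ so large that $|v(x_j)|\gtrsim u(x_j)$ for every good $j$. By Part 2 and slowness, $|v|\gtrsim u$ on disjoint balls of radius $c/N$ about the good points. Therefore

$$\int v^2u^{-3/2}\,d\mathfrak L\gtrsim N^{-d}\sum_{j\text{ good}}u(x_j)^{1/2}\gtrsim N^{-d}\sum_ju(x_j)^{1/2}\gtrsim\int u^{1/2}\,d\mathfrak L.$$

The middle inequality holds class by class. The last holds because the balls $\mathbb B(x_j,L/N)$ cover $\mathbb S$. $\square$

**Theorem 12** *For each $D\ge2$, there are $\delta>0$ and a symmetric admissible probability measure carried by a set of Hausdorff dimension at most $D-1-\delta$. Its truncations are strictly positive and tend to zero $\mathfrak L$-almost everywhere.*

**Proof:** Fix $k_0$ with $2^{k_0}\ge4D$, and a small $\varepsilon>0$ with $C_1\varepsilon\le1/2$. Let $u_k=1$ for $k\le k_0$. For $k>k_0$, apply Proposition 11 to $u_{k-1}$ with $N=2^k$, obtaining $v_k$. Change the sign of $v_k$ if necessary, so that $\int v_ku_{k-1}^{-1/2}\,d\mathfrak L\le0$. Put

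$$u_k=u_{k-1}+\varepsilon v_k.$$

The next claim allows the construction to continue.

**Claim 1:** If $\varepsilon$ is small enough, each $u_k$ is $2^k$-slow, and hence $2^{k+1}$-slow.

**Proof:** Assume this for smaller indices. For $k_0<l\le k$, slowness gives $|\nabla\log u_{l-1}|\le2^l$. By Proposition 11, the function $\log(u_l/u_{l-1})$ is bounded by $2C_1\varepsilon$, and its gradient by $4C_1\varepsilon2^l$. Thus

$$|\log u_k(x)-\log u_k(y)|\le4C_1\varepsilon\sum_{l\le k}\min\big(1,2^l\theta(x,y)\big)\le C\varepsilon\log\big(1+2^k\theta(x,y)\big).$$

Take $C\varepsilon\le1/8$. $\square$ [Claim 1]

The $u_k$ are positive with mean $1$, and each harmonic component is eventually constant. So $u_k\mathfrak L$ converges weakly to a probability measure $\Gamma$. By Proposition 11(1),

$$\tfrac12u_{k-1}\le\gamma^{[n]}\le\tfrac32u_{k-1}\qquad(2^{k-1}<n\le2^k).\tag{17}$$

In particular, $\Gamma$ is admissible, with strictly positive truncations.

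For $|t|\le1/2$, we have $\sqrt{1+t}\le1+t/2-t^2/16$. Our choice of sign and Proposition 11(3) give, for $k>k_0$,

$$\int u_k^{1/2}\,d\mathfrak L\le\Big(1-\frac{c_1\varepsilon^2}{16}\Big)\int u_{k-1}^{1/2}\,d\mathfrak L.$$

Hence $\int u_k^{1/2}\,d\mathfrak L\lesssim2^{-\delta k}$ for some $\delta>0$. It follows that $u_k\to0$ almost everywhere, and so does $\gamma^{[n]}$, by (17).

Put $N=2^k$. Since $u_l\le2^{|l-k|}u_k$, the upper bound in (6), together with (17), gives

$$\Gamma[\mathbb B(x,1/N)]\lesssim N^{-d}u_k(x).$$

Cover $\mathbb S$ by balls $\mathbb B_j$ of radius $1/N$, centred on a maximal $(1/N)$-separated set. By slowness,

$$\sum_j\Gamma[\mathbb B_j]^{1/2}\lesssim N^{d/2}\int u_k^{1/2}\,d\mathfrak L\lesssim N^{d/2-\delta}.$$

Call $\mathbb B_j$ **heavy** if $\Gamma[\mathbb B_j]>N^{\delta-d}$. The balls have bounded overlap, so $\mathcal O(N^{d-\delta})$ of them are heavy. The others have total mass

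$$\lesssim N^{(\delta-d)/2}N^{d/2-\delta}=2^{-k\delta/2}.$$

By the Borel–Cantelli lemma, $\Gamma$-almost every point lies in a heavy ball for all large $k$. The set of such points has Hausdorff dimension at most $d-\delta$.

Finally, average $\Gamma$ with its reflection through the origin. This makes it symmetric and preserves the other properties. $\square$

## Conclusion

If every spherical harmonic truncation of a spectral measure defines a stable law, then the measure is doubling, with sharp exponents $D+1$ and $\kappa_D$. The stable density is then $\mathcal O(|x|^{-1-\alpha-\kappa_D})$, and this rate is attained.

The exponent $\kappa_D$ has two sources. For $D\ge4$, it is set by oscillations of the truncations far from a point of concentration (Lemma 6). For $D=2,3$, it is set by the first oscillation near that point (Theorem 7). In no dimension do these constraints force absolute continuity (Theorem 12).

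Two further questions are not settled here. The infimum of the Hausdorff dimensions of sets carrying an admissible measure lies in $[\kappa_D,D-1)$, but we do not know its value. Also, Helson's conclusion $\|\gamma_n\|_1\to0$ holds for $D=2$ and fails for $D\ge4$, but we do not know whether it holds for $D=3$.
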